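\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\W}{\bs{W}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\mgn}{\texttt{mGradNet}}
\newcommand{\mgns}{\texttt{mGradNets}}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Direct Proof of Universality for Gradient Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone gradient networks (\mgns) with one softmax layer uniformly approximate the gradient of every continuously differentiable convex function on a cube. The known proof, due to Chaudhari, Pranav, and Moura, first approximates the function and then invokes a theorem on convergence of gradients of convex functions. This paper gives a direct proof that uses neither result. A softmax \mgn\ built from tangent planes computes a weighted average of sampled gradients, and after a small quadratic is added to the potential, distant samples receive exponentially small weight. The whole argument takes under a page and needs only compactness and the tangent inequality. It also removes two hypotheses from the original results: the potential need not be defined outside the cube, and in the nonconvex case its gradient need not be Lipschitz.
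\end{abstract}

\section{Introduction}
\label{sec:intro}

Optimal transport maps, score functions, and conservative force fields are all gradients. A model of such a field should remain a gradient for every value of its parameters, and this constraint should not prevent it from fitting the target. The gradient networks of Chaudhari, Pranav, and Moura~\cite{GN} meet both requirements. Their main theorem \cite[Thm.~1]{GN} says that if $\delta>0$ and $F$ is convex and $C^1$ on $[-\delta,1+\delta]^d$, then $\nabla F$ is a uniform limit on $[0,1]^d$ of networks
\begin{equation}
g(\x)=\W^\top\softmax\big(t(\W\x+\bs{a})\big),\qquad t>0.
\label{eq:net}
\end{equation}
They deduce that differences of two such networks approximate the gradient of any $L$-smooth function, that is, any function whose gradient is $L$-Lipschitz \cite[Thm.~2]{GN}.

The difficulty is that $\W$ appears twice in~\eqref{eq:net}. The same vectors decide which neurons respond to an input and what those neurons output. The proof in~\cite{GN} avoids this coupling by studying the potential of the network, and must then recover convergence of gradients from convergence of potentials. We show that the output can be estimated directly. For a strongly convex target, the neuron given by the tangent plane at $\y$ responds appreciably only near $\y$, where its output $\nabla F(\y)$ is already nearly correct.

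\textbf{Contributions}: We prove \cite[Thm.~1]{GN} from one identity (Prop.~\ref{prop:average}) and one estimate for a weighted average (Lemma~\ref{lemma:main}). The proof involves no LogSumExp bounds, no difference quotients, and no passage from function values to derivatives, and it covers $\delta=0$ at no extra cost. The same lemma gives \cite[Thm.~2]{GN} without $L$-smoothness. It also identifies all uniform limits of the networks~\eqref{eq:net} on an arbitrary compact set.

\textbf{Paper Organization}: Sec.~\ref{sec:related} describes the known proof and the origins of the ideas we use. Sec.~\ref{sec:networks} rewrites the network as a weighted average. Sec.~\ref{sec:monotone} completes the proof of the main theorem, and Secs.~\ref{sec:general} and~\ref{sec:subgradients} give the extensions.

\textbf{Notation}: Bold lowercase and uppercase letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. The $i$th entry of $\softmax(\bs{u})$ is $e^{u_i}/\sum_j e^{u_j}$. Throughout, $K\subset\R^d$ is nonempty and compact. For a closed cube $K$, the class $C^1(K)$ consists of the functions that are continuously differentiable up to the boundary, and $C^1_\times(K)$ consists of its convex members.

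\section{Related Work}
\label{sec:related}

The proof in~\cite{GN} combines two earlier theorems. The first, by Calafiore, Gaubert, and Possieri \cite[Thm.~2]{CGP}, says that scaled LogSumExp functions of affine maps uniformly approximate continuous convex functions on compact convex sets. It is proved by approximating with a maximum of supporting planes and then smoothing the maximum. The second \cite[Thm.~25.7]{Rock} says that if differentiable convex functions converge pointwise to a differentiable convex function on an open convex set, then their gradients converge uniformly on compact subsets. The same two-step route appears earlier for input convex neural networks~\cite{CPF}, and recently for homogeneous gradient networks~\cite{Hom}. We know of no earlier proof of \cite[Thm.~1]{GN} by another route. We keep the tangent-plane parameters of~\cite{CGP,GN} and the selection of finitely many planes by compactness. A one-line bound on a softmax weight replaces both the smoothing estimate and the gradient convergence theorem.

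Several works analyze softmax weights directly. Closest in viewpoint are Kunisch and V\'asquez-Varas~\cite{KV}, who write the gradient of a smoothed minimum as a probability average that concentrates on the active indices, and use this to approximate semiconcave functions. The fact that a gap between logits makes a softmax weight exponentially small underlies the retrieval bounds for modern Hopfield networks~\cite{Hopfield}. It also underlies the universality proof for attention in~\cite{Attention}, where the output values are chosen independently of the keys.

Our other ingredients are classical. Normalized kernel averages are the estimators of Nadaraya and Watson~\cite{Nadaraya,Watson}, and splitting an average into near and far samples is the method of Bernstein's proof of the Weierstrass theorem~\cite{Bernstein}. The gap in Def.~\ref{def:gap} is the Bregman divergence~\cite{Bregman}. Expressing exponentials of affine functions through it is standard for exponential families~\cite{Banerjee}. The hypothesis of Lemma~\ref{lemma:main} is a uniform variant of condition $(CW^1)$ in the convex extension theory of Azagra and Mudarra~\cite{AM}, which asks that a zero gap force equal gradients. Adding a quadratic to gain convexity is a standard device, and~\cite{GN} uses it for $L$-smooth functions. Our contribution is to combine these ideas into a direct proof. No result cited in this section is used below.

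\section{Monotone Gradient Networks as Weighted Averages}
\label{sec:networks}

In this section, we recall the architecture and choose its parameters.

\begin{definition}[Softmax \mgn]
A softmax \mgn\ is a map~\eqref{eq:net} with $\W\in\R^{n\times d}$, $\bs{a}\in\R^n$, and $t>0$, for some $n\geq1$.
\end{definition}

This is the single-layer \mgn\ of~\cite{GN} with scaled softmax activation and zero output bias. If $\w_i^\top$ are the rows of $\W$, it is the gradient of the convex function $\frac1t\log\sum_i e^{t(\w_i^\top\x+a_i)}$.

\begin{definition}[Gap]
\label{def:gap}
The gap of a pair of functions $F:K\to\R$ and $f:K\to\R^d$ is
\[
D(\x,\y)=F(\x)-F(\y)-f(\y)^\top(\x-\y).
\]
\end{definition}

When $f=\nabla F$, the gap is the height of $F$ at $\x$ above its tangent plane at $\y$. It is therefore nonnegative for convex $F$, and it equals $\|\x-\y\|^2$ for $F(\x)=\|\x\|^2$.

\begin{prop}
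\label{prop:average}
For every nonempty finite $Y\subset K$ and every $t>0$, the map
\begin{equation}
g(\x)=\sum_{\y\in Y}p_{\y}(\x)f(\y),\qquad
p_{\y}(\x)=\frac{e^{-tD(\x,\y)}}{\sum_{\z\in Y}e^{-tD(\x,\z)}}
\label{eq:average}
\end{equation}
agrees on $K$ with a softmax \mgn.
\end{prop}
\begin{proof}
For each $\y\in Y$, take a row $f(\y)^\top$ of $\W$ and a bias $F(\y)-f(\y)^\top\y$. The corresponding entry of $\W\x+\bs{a}$ is $F(\x)-D(\x,\y)$, and the common term $F(\x)$ cancels in the softmax.
\end{proof}

\section{Universal Approximation Results}
\label{sec:universal}

We use the same notion of approximation as~\cite{GN}.

\begin{definition}[Universal Approximation]
A class of networks universally approximates a class of maps $K\to\R^d$ if each of those maps is the uniform limit on $K$ of a sequence of the networks. For a class $\mathcal{F}$ of potentials, we write $\nabla\mathcal{F}=\{\nabla F:F\in\mathcal{F}\}$.
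\end{definition}

\subsection{Monotone Gradient Functions}
\label{sec:monotone}

We first show that the average~\eqref{eq:average} is accurate whenever inaccurate samples have gaps bounded away from zero. The lemma assumes neither convexity nor differentiability.

\begin{lemma}[Concentration of Softmax Weights]
\label{lemma:main}
Let $F$ and $f$ be continuous on $K$, with gap $D$. Suppose $\epsilon,c>0$ are such that, for all $\x,\y\in K$,
\begin{equation}
\|f(\x)-f(\y)\|>\epsilon\quad\Longrightarrow\quad D(\x,\y)\geq2c.
\label{eq:separation}
\end{equation}
Then some softmax \mgn\ $g$ satisfies $\|g-f\|\leq2\epsilon$ on $K$.
\end{lemma}
\begin{proof}
Since $D(\z,\z)=0$, the relatively open sets $\{\x\in K:D(\x,\z)<c\}$ with $\z\in K$ cover $K$. Let $Y$ index a finite subcover, and define $g$ by~\eqref{eq:average}.

Fix $\x\in K$ and choose $\z\in Y$ with $D(\x,\z)<c$. By~\eqref{eq:separation}, each $\y\in Y$ with $\|f(\y)-f(\x)\|>\epsilon$ has weight
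\[
p_{\y}(\x)\leq\frac{e^{-tD(\x,\y)}}{e^{-tD(\x,\z)}}\leq e^{-tc}.
\]
The weights are positive and sum to one. Hence, with $M=\max_K\|f\|$,
\[
\|g(\x)-f(\x)\|\leq\sum_{\y\in Y}p_{\y}(\x)\,\|f(\y)-f(\x)\|\leq\epsilon+2M|Y|e^{-tc}.
\]
The right side does not depend on $\x$, and it is at most $2\epsilon$ for large $t$.
\end{proof}

Adding a small quadratic to a convex potential makes~\eqref{eq:separation} hold, which proves the main theorem. The case $\delta>0$ below is \cite[Thm.~1]{GN}.

\begin{theorem}[Universality for Gradients of Convex Functions]
\label{thm:convex}
Let $\delta\geq0$ and $\mathcal{F}=C^1_\times([-\delta,1+\delta]^d)$. Softmax \mgns\ universally approximate $\nabla\mathcal{F}$ on $K=[0,1]^d$.
\end{theorem}
\begin{proof}
Let $F\in\mathcal{F}$ and $\epsilon>0$. On $K$, put
\[
H(\x)=F(\x)+\epsilon\|\x\|^2,\qquad h(\x)=\nabla F(\x)+2\epsilon\x.
\]
Since $F$ lies above its tangent planes, the gap of $(H,h)$ satisfies $D(\x,\y)\geq\epsilon\|\x-\y\|^2$. Since $h$ is uniformly continuous, there is $r>0$ such that
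\[
\|h(\x)-h(\y)\|>\epsilon\quad\Longrightarrow\quad\|\x-\y\|>r\quad\Longrightarrow\quad D(\x,\y)\geq\epsilon r^2.
\]
Lemma~\ref{lemma:main} gives a softmax \mgn\ $g$ with $\|g-h\|\leq2\epsilon$ on $K$. Thus $\|g-\nabla F\|\leq2\epsilon(1+\sqrt d)$ on $K$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{remark}
The margin $\delta>0$ enters the proof in~\cite{GN} because convergence of convex potentials does not control their gradients on the boundary. For example, $\frac1t\log(1+e^{t(x-1)})$ tends to zero uniformly on $[0,1]$ as $t\to\infty$, while its derivative at $x=1$ is always $\frac12$. That route needs a further step, such as dilating $F$, to reach $\delta=0$. The proof above treats boundary and interior points alike.
\end{remark}

\subsection{General Gradient Functions}
\label{sec:general}

If $F$ is $L$-smooth on a cube, then $F+\frac L2\|\x\|^2$ has a monotone gradient and so is convex. Applying Thm.~\ref{thm:convex} to this function and to $\frac L2\|\x\|^2$, and subtracting, gives \cite[Thm.~2]{GN} just as in that paper. A general $C^1$ function cannot be made convex by adding a quadratic. One could first approximate it in $C^1$ by smooth functions, but this is unnecessary, since Lemma~\ref{lemma:main} allows negative gaps between nearby points.

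\begin{theorem}[Universality for Gradients of $C^1$ Functions]
\label{thm:general}
Let $\delta\geq0$ and $\mathcal{F}=C^1([-\delta,1+\delta]^d)$. Differences $g_1-g_2$ of two softmax \mgns\ universally approximate $\nabla\mathcal{F}$ on $K=[0,1]^d$.
\end{theorem}
\begin{proof}
Let $F\in\mathcal{F}$ and $\epsilon>0$. Choose $r>0$ such that $\|\nabla F(\x)-\nabla F(\y)\|\leq\epsilon$ whenever $\x,\y\in K$ and $\|\x-\y\|\leq r$. Put $Q(\x)=\frac{3\epsilon}{r}\|\x\|^2$ and $H=F+Q$, and let $D$ be the gap of $(H,\nabla H)$.

Take $\x,\y\in K$ and write $s=\|\x-\y\|$. If $s\leq r$, then $\|\nabla H(\x)-\nabla H(\y)\|\leq7\epsilon$. Suppose instead that $s>r$. The mean value theorem gives $\z$ on the segment from $\y$ to $\x$ with $F(\x)-F(\y)=\nabla F(\z)^\top(\x-\y)$. Dividing the segment from $\y$ to $\z$ into $\lceil s/r\rceil\leq2s/r$ equal pieces shows that $\|\nabla F(\z)-\nabla F(\y)\|\leq2\epsilon s/r$. Therefore
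\[
D(\x,\y)=\big(\nabla F(\z)-\nabla F(\y)\big)^\top(\x-\y)+\frac{3\epsilon s^2}{r}\geq\frac{\epsilon s^2}{r}\geq\epsilon r.
\]
Lemma~\ref{lemma:main}, with $7\epsilon$ in place of $\epsilon$, now gives $g_1$ with $\|g_1-\nabla H\|\leq14\epsilon$ on $K$. Thm.~\ref{thm:convex} gives $g_2$ with $\|g_2-\nabla Q\|\leq\epsilon$ on $K$. Hence $\|g_1-g_2-\nabla F\|\leq15\epsilon$ on $K$.
\end{proof}

\subsection{Continuous Subgradient Fields on Compact Sets}
\label{sec:subgradients}

The proof of Thm.~\ref{thm:convex} uses only compactness, continuity, and the tangent inequality. It therefore applies to sets that are not convex or have no interior, and it reaches every map that these networks can approximate.

\begin{theorem}[Uniform Limits of Softmax \mgns]
\label{thm:closure}
A map $f:K\to\R^d$ is a uniform limit of softmax \mgns\ on the compact set $K$ if and only if $f$ is continuous and there is a function $F:K\to\R$ with
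\begin{equation}
F(\x)\geq F(\y)+f(\y)^\top(\x-\y)\qquad\text{for all }\x,\y\in K.
\label{eq:tangent}
\end{equation}
\end{theorem}
\begin{proof}
Using~\eqref{eq:tangent} for $(\x,\y)$ and for $(\y,\x)$ shows that any pair satisfying it also satisfies
\begin{equation}
|F(\x)-F(\y)|\leq\Big(\sup_K\|f\|\Big)\|\x-\y\|.
\label{eq:lipschitz}
\end{equation}
If $f$ is continuous and~\eqref{eq:tangent} holds, then $F$ is continuous by~\eqref{eq:lipschitz}. The proof of Thm.~\ref{thm:convex} then applies with $f$ in place of $\nabla F$ and $\max_{\x\in K}\|\x\|$ in place of $\sqrt d$.

Conversely, let softmax \mgns\ $g_k$ converge uniformly to $f$ on $K$. Then $f$ is continuous and the $g_k$ are uniformly bounded on $K$. Write $g_k=\nabla G_k$, where $G_k$ is convex and vanishes at a fixed point of $K$. Each pair $(G_k,g_k)$ satisfies~\eqref{eq:tangent}, so the $G_k$ are uniformly bounded on $K$ by~\eqref{eq:lipschitz}. Thus $F=\limsup_k G_k$ is finite on $K$. Taking upper limits in $G_k(\x)\geq G_k(\y)+g_k(\y)^\top(\x-\y)$ gives~\eqref{eq:tangent}.
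\end{proof}

\section{Conclusion}

We proved the universal approximation theorem for monotone gradient networks by reading the softmax layer as a weighted average of sampled gradients. A small quadratic term localizes the weights, and uniform continuity finishes the proof. The same estimate handles boundary points, nonconvex $C^1$ potentials, and arbitrary compact domains. Like the theorems of~\cite{GN} that they extend, these results are qualitative, and we have not tried to minimize the number of neurons.

\end{document}
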